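\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\II}{\mathrm{II}}
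\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\title{Maximal and optimal time-steps of inference-based schemes\\ for stiff gradient systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inference-based scheme fits the flow map of an ergodic SDE over a large time-step $\delta$ and adds Gaussian noise whose constant covariance is that of the fitting residual. Li, Lu and Ye, who introduced these schemes under the name ISALT, asked for an a priori estimate of the optimal time-step and proposed multi-step noise as a way to go further. We address both questions, in the limit of infinite training data, for stiff gradient systems with potential $U+\eps^{-2}W$, where $W$ has a compact, connected, nondegenerate manifold of minima that lies in no hyperplane. Suppose that each step uses $kd$ linear measurements of the $d$-dimensional Brownian path, possibly chosen adaptively. We prove that, whatever the basis functions, the total variation error in the invariant measure tends to one when $\min(\delta,1)\gg\eps\sqrt k$. This scale is sharp. For $\delta\sim a\eps\sqrt k\to0$, a scheme with two basis functions and $k$ equispaced increments has a limiting error $\mcE(a)<1$, which we compute from the curvature of the manifold and the potential.

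For the radial double-well potential in dimension $d\ge2$, the error $\mcE(a)$ vanishes exactly at $a=1$, and for $a\ge1$ no basis built on the same increments has a smaller limiting error. For a planar system with variable stiffness and $\delta\le1$, no basis built on equispaced increments is asymptotically exact unless their mesh is $O(\eps^2)$, the order of the stability limit of the Euler--Maruyama scheme.
\end{abstract}

\tableofcontents

\section{Introduction}

Long simulations of ergodic SDEs are expensive when stiffness forces a small time-step. The ISALT framework of Li, Lu and Ye \cite{LLY21} lengthens the step by inference. One regresses the flow map on a few basis functions of the current state and the Brownian increment, and represents the regression residual by an independent Gaussian. In their tests the inferred schemes tolerate far larger steps than the classical ones, and the total variation error in the invariant density is smallest at a medium-large step. Their theory covers the estimators and the size of the residual. It leaves open where the optimal step lies, and how much can be gained from better basis functions, from more information about the noise, or from other models of the residual.

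We show that the framework has a time-step barrier that no basis can pass, and we construct a scheme that reaches it. More specifically, we consider the stiff gradient system
\begin{equation}\label{eq:sde}
dX_t=-\nabla\big(U+\eps^{-2}W\big)(X_t)\,dt+\sqrt2\,dB_t,\qquad X_t\in\R^d,
\end{equation}
where $W\ge0$ vanishes nondegenerately on a compact connected manifold $\M$ that lies in no hyperplane (Assumption \ref{ass}). The invariant measure $\mu_\eps$ lives in a tube of width $\eps$ around $\M$, and linear stability of the Euler--Maruyama scheme requires $\delta=O(\eps^2)$. We allow the fitted map to be any square integrable function of the state and of $kd$ linear measurements of the noise. The residual covariance is computed exactly, so the obstructions below persist with unlimited training data. There are three main findings.

\begin{itemize}
\item \emph{The maximal time-step.} Every inferred scheme has total variation error at least $1-C\kappa^{1/2}$, where $\kappa=\eps\sqrt k/\min(\delta,1)$ (Theorem \ref{thm:barrier}). For fixed $k$, inference can therefore at best move the step from order $\eps^2$ to order $\eps$.
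\item \emph{The optimal time-step.} For $\delta\sim a\eps\sqrt k\to0$, a projected scheme with two basis functions and $k$ equispaced increments is ergodic, reproduces the temporal correlations, and has an explicit limiting error $\mcE(a)$ (Theorem \ref{thm:limit}). When the stiffness is the same at all points of $\M$ and in all normal directions, $\mcE$ has its minimum at a positive, finite $a$ (Corollary \ref{cor:U}). For the radial double-well, $\delta=\eps\sqrt k$ is asymptotically exact, and at any fixed larger multiple of it no basis built on these increments is (Theorem \ref{thm:sphere}).
\item \emph{A system with no gain in order.} For a planar system with variable stiffness and $\delta\le1$, every scheme built on equispaced increments keeps a non-vanishing error once their mesh is much larger than $\eps^2$ (Corollary \ref{cor:nogain}).
\end{itemize}

The mechanism is geometric. Although the noise in \eqref{eq:sde} is additive, it acts on the slow motion through the tangent planes of $\M$, and curvature brings in L\'evy areas. Linear measurements leave these areas uncertain by an amount $\delta/\sqrt k$. This error is tangential where it arises. A constant covariance, however, averages it over $\M$ and returns it in every direction, including across the tube. With constant stiffness, the same averaging returns too little of the fast normal fluctuation. The optimal step balances this deficit against the L\'evy areas.

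The closest analysis of step-size limits is in NySALT \cite{LLTY23}, which studies the linear stability of an inferred Nystr\"om family. Optimal intermediate steps were observed in \cite{Lu20}, and optimal subsampling is known in parameter estimation for multiscale diffusions \cite{PS07}. The work \cite{ZHL21} bounds the error in invariant statistics from above when the coefficients of an SDE are learned, and \cite{Bro26} shows that mean-square training collapses the forecast spread at long lead times. Neural approximations of the solution map from finitely many Brownian coefficients appear in \cite{MBH26,PPY26}. Our lower bound on the residual applies to any such map with linear noise features, while our total variation bounds concern only schemes that add a fitted residual. We know of no earlier result that limits the time-step of an inferred scheme uniformly over all bases, or that computes its error in the invariant measure across the optimal step for a nonlinear system.

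Several ingredients come from earlier work. The reduction to $\M$ follows Katzenberger \cite{Kat91}, and projected schemes for constrained diffusions are studied in \cite{CLV08}. That L\'evy areas limit strong approximation is due to Clark and Cameron \cite{CC80} for increments and to Dickinson \cite{Dic07} for linear measurements. We handle adaptive measurements by Gaussian conditioning, as in \cite{TWW88}. That isotropic Gaussian moves must be as narrow as the ridge they sample is known for the Metropolis algorithm \cite{BRTP18}, and the loss of fast fluctuations by implicit schemes was identified in \cite{LAE08}.

Table \ref{tab} collects the notation. Section \ref{sec:setup} describes the systems and the schemes. Section \ref{sec:res} analyzes the residual, and Section \ref{sec:inv} the invariant measure. Section \ref{sec:ex} treats two examples, including non-Gaussian and state-dependent residuals for the double-well. Section \ref{sec:end} lists what remains open.

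\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Notation & Description\\ \midrule
$\M$, $r(x)$, $\Pi(x)$ & slow manifold, distance to it, and a nearest point on it\\
$P$, $Q$, $H$, $K$ & tangent and normal projections, Hessian of $W$, curvature matrix\\
$\mu_\eps$, $\mu_0$ & invariant measure and its limit on $\M$\\
$\delta$, $k$, $h=\delta/k$ & time-step, size of the noise data $\xi$, mesh of the increments\\
$G$, $\mcR$, $R_G$ & predictor, its residual, and the second moment $\E[\mcR\mcR^\top]$\\
$\Err$ & smallest total variation error over all predictors\\
IS-PR, $\mcE(a)$ & inferred projected scheme and its limiting error\\
\bottomrule
\end{tabular}
\end{table}

\section{Inferred schemes for stiff gradient systems}\label{sec:setup}

\subsection{The system and its slow manifold}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
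The functions $U,W:\R^d\to\R$ are smooth and $W\ge0$.
(a) For large $|x|$, we have $x\cdot\nabla U(x)\ge0$ and $x\cdot\nabla W(x)\ge c|x|^2$ with $c>0$.
(b) The set $\M=\{W=0\}$ is a compact connected submanifold without boundary, of dimension $1\le m<d$, and lies in no affine hyperplane.
(c) For $y\in\M$, the kernel of $H(y)=\nabla^2W(y)$ is the tangent space $T_y\M$.
\end{assumption}

By (a), the system \eqref{eq:sde} is ergodic, with $\mu_\eps\propto\exp(-U-\eps^{-2}W)$. We take $0<\eps\le1$ and $X_0\sim\mu_\eps$. Positive constants $c,C$ never depend on $\eps$, $\delta$, $k$, the noise data or the predictor. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and call a random variable $O(\theta)$ when its $L^2$ norm is at most $C\theta$. The distance $\TV$ takes values in $[0,1]$.

Let $r(x)$ be the distance to $\M$, and let $\Pi(x)$ be a Borel choice of nearest point, which is smooth near $\M$. Let $P(y)$ and $Q(y)$ be the orthogonal projections onto the tangent and normal spaces, and let $H^+$ be the pseudo-inverse of $H$. Since $W\ge cr^2$ and $U$ is bounded below, Laplace's method gives
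\begin{equation}\label{eq:mom}
\E\,r(X_t)^p\le C_p\eps^p,\qquad p\ge1 .
\end{equation}
It also shows that, in the coordinates $x=y+\eps v$ with $y\in\M$ and $v$ normal at $y$, the density of $\mu_\eps$ converges pointwise to that of
\begin{equation}\label{eq:laplace}
\mu_0(dy)\,\N(0,H^+(y))(dv),\qquad \mu_0(dy)=\rho_0(y)\,dy,\qquad \rho_0\propto e^{-U}({\det}'H)^{-1/2}.
\end{equation}
Here $\det'$ is the product of the nonzero eigenvalues. By Scheff\'e's lemma the convergence holds in total variation.

Let $\II$ be the second fundamental form. For a normal vector $\nu$, the shape operator $S_\nu$ is defined by $S_\nu u\cdot u'=\II(u,u')\cdot\nu$ and is extended by zero on the normal space. Writing $\M$ near $y$ as the graph $u\mapsto y+u+\frac12\II(u,u)+O(|u|^3)$, one obtains the standard formulas
\begin{equation}\label{eq:geom}
(D_uP)w=\II(u,Pw)+S_{Qw}u,\qquad
\Pi(y+v)=y+Pv+\tfrac12\II(Pv,Pv)+S_{Qv}Pv+O(|v|^3),
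\end{equation}
for tangent $u$ and arbitrary $w,v$. The second holds for all $v\in\R^d$ because $\Pi$ is bounded. With orthonormal bases $(e_i)$ and $(\nu_\alpha)$ of the tangent and normal spaces, set
\[
K(y)=\sum_\alpha S_{\nu_\alpha}^2,\qquad
\bar P=\int P\,d\mu_0,\qquad \bar H=\int H^+\,d\mu_0,\qquad \bar K=\int K\,d\mu_0 .
\]

\begin{lemma}\label{lem:pos}
The matrices $\bar P$, $\bar H$ and $\bar K$ are positive definite.
\end{lemma}
\begin{proof}
Fix $w\ne0$. The height $w\cdot y$ is not constant on $\M$, so its gradient $Pw$ is not identically zero. Hence $w^\top\bar Pw>0$. At a maximum of the height $w$ is normal, so $w^\top\bar Hw>0$. If $w^\top\bar Kw=0$, then $S_\nu Pw=0$ at every point and for every $\nu$. By \eqref{eq:geom}, $\nabla_\M|Pw|^2=2S_{Qw}Pw=0$. Then $|Pw|$ is constant, and it vanishes at the maximum, a contradiction.
\end{proof}

Put $\beta=\nabla_\M\log\rho_0$. The slow motion is described by
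\begin{equation}\label{eq:Z}
dZ_t=(\beta+\tr\II)(Z_t)\,dt+\sqrt2\,P(Z_t)\,dB_t .
\end{equation}
This is the It\^o form of $dZ=\beta\,dt+\sqrt2P\circ dB$. It is a diffusion on $\M$ with generator $\Delta_\M+\beta\cdot\nabla_\M$ and invariant measure $\mu_0$.

\subsection{Inferred schemes with arbitrary basis functions}

\paragraph{Noise data.} \emph{Noise data of size $k$} is a vector $\xi=(\ell_1(B),\dots,\ell_{kd}(B))$. Each $\ell_j$ is a continuous linear functional on $C([0,\delta];\R^d)$, chosen measurably from the initial state and the earlier values. This covers point values, Legendre or Fourier coefficients, and exponentially weighted integrals. \emph{Grid data} is the special case of the $k$ increments of $B$ on the mesh $h=\delta/k$. The schemes of \cite{LLY21} use grid data with $k=1$.

\paragraph{Predictor and residual.} A \emph{predictor} is a Borel map $G$ with $G(X_0,\xi)\in L^2$. Its residual is $\mcR=X_\delta-G(X_0,\xi)$, and $R_G=\E[\mcR\mcR^\top]$. The inferred scheme is
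\begin{equation}\label{eq:scheme}
Y_{n+1}=G(Y_n,\xi_n)+\Sigma^{1/2}\eta_n,\qquad \Sigma=\D(R_G).
\end{equation}
Here $\xi_n$ is computed from $Y_n$ and a fresh Brownian path, and the $\eta_n$ are independent $\N(0,I)$ vectors. The map $\D$ either keeps the diagonal of a matrix, as in \cite{LLY21}, or is the identity, which gives a correlated residual. All our results hold for both choices. Least squares on any square integrable basis gives a scheme of this form in the limit of infinite exact data.

\paragraph{Error.} For given $\eps$, $\delta$ and noise data, define
\[
\Err=\inf\ \TV\big(\Law(Y_1),\mu_\eps\big),
\]
where the infimum is over all predictors and all laws of $Y_0$. It is a lower bound for the error of every scheme \eqref{eq:scheme} at every step $n\ge1$, and for the error of each of its invariant measures.

\subsection{Parametrization of a projected scheme}

For $y\in\M$ and $w\in\R^d$, let
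\begin{equation}\label{eq:chi}
\chi_h(y,w)=\Pi\Big(y+h\beta(y)+\sqrt2\,P(y)w+\tfrac1{\sqrt2}\,Q(y)w\Big).
\end{equation}
The normal part of the noise is halved so that $\chi_h$ matches the conditional mean of $Z_h$ to second order. For grid data $\xi=(w_0,\dots,w_{k-1})$, define
\[
\phi(x,\xi)=z_k,\qquad z_0=\Pi(x),\qquad z_{l+1}=\chi_h(z_l,w_l).
\]
The \emph{inferred projected scheme} IS-PR is \eqref{eq:scheme} with the basis functions $x$ and $(\phi(x,\xi)-x)/\delta$, fitted entry by entry as in \cite{LLY21}. Equivalently, $G^i$ is the linear combination of $x^i$ and $\phi^i$ that minimizes $\|X^i_\delta-G^i(X_0,\xi)\|$.

\section{Residual of the flow map}\label{sec:res}

\subsection{Expansion of the flow map}

For $y\in\M$, write $B^i=e_i\cdot B$ and $B^\alpha=\nu_\alpha\cdot B$, and set
\[
A_{s,t}(y)=\sum_{i,\alpha}L^{i\alpha}_{s,t}\,S_{\nu_\alpha}e_i,\qquad
L^{i\alpha}_{s,t}=\int_s^t(B^i_u-B^i_s)\,dB^\alpha_u-\int_s^t(B^\alpha_u-B^\alpha_s)\,dB^i_u .
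\]
The areas $L^{i\alpha}_{s,t}$ are uncorrelated and have variance $(t-s)^2$. Time reversal changes their sign and preserves $B_t-B_s$. Hence
\begin{equation}\label{eq:area}
\E[A_{s,t}(y)\mid B_t-B_s]=0,\qquad \E[A_{s,t}(y)A_{s,t}(y)^\top]=(t-s)^2K(y).
\end{equation}

\begin{lemma}[One substep]\label{lem:sub}
Let $J(y,w)=h\beta+\sqrt2Pw+\II(Pw,Pw)+S_{Qw}Pw$, with coefficients evaluated at $y$. Uniformly in $Z_0=y\in\M$ and $h\le1$,
\[
\chi_h(y,B_h)=y+J(y,B_h)+O(h^{3/2}),\qquad Z_h=y+J(y,B_h)+A_{0,h}(y)+O(h^{3/2}).
\]
\end{lemma}
\begin{proof}
The first formula is \eqref{eq:geom} applied to \eqref{eq:chi}. For the second, the It\^o--Taylor expansion of \eqref{eq:Z} is
\[
Z_h=y+h(\beta+\tr\II)+\sqrt2PB_h+2\int_0^h(D_{PB_s}P)\,dB_s+O(h^{3/2}).
\]
Insert \eqref{eq:geom}, and use $2\int_0^h\II(PB,P\,dB)=\II(PB_h,PB_h)-h\tr\II$ and $2\int_0^hB^i\,dB^\alpha=B^i_hB^\alpha_h+L^{i\alpha}_{0,h}$.
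\end{proof}

\begin{lemma}[Expansion of the stiff flow map]\label{lem:exp}
Let $\eps^2\le\delta\le1$, let $\xi$ be grid data, and let $Z_0=y=\Pi(X_0)$. Then
\begin{equation}\label{eq:exp}
X_\delta=\phi(X_0,\xi)+A+F+O\big(\eps\sqrt\delta+\delta\sqrt h+\eps e^{-c\delta/\eps^2}\big),
\end{equation}
where
\[
A=\sum_{l=0}^{k-1}A_{lh,(l+1)h}(y),\qquad F=\sqrt2\int_0^\delta e^{-(\delta-t)H(y)/\eps^2}Q(y)\,dB_t .
\]
Moreover, $\sup_{t\le T}\|X_t-Z_t\|\le C_T\eps$ for every $T$, and uniformly in $x\in\R^d$,
\begin{equation}\label{eq:first}
\phi(x,\xi)=\Pi(x)+\sqrt2P(\Pi(x))B_\delta+O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the slow part.} Near $\M$, let $\Phi(x)$ be the limit of the flow $\dot x=-\nabla W(x)$. By \cite{Fal83,Kat91}, $\Phi$ is a smooth retraction onto $\M$, with $D\Phi\,\nabla W=0$ near $\M$ and $D\Phi=P$ on $\M$. Extend it from a smaller neighborhood to a smooth, compactly supported map on $\R^d$. Then $|\Phi-\Pi|\le Cr^2$ and $|D\Phi\,\nabla W|\le Cr^4$ everywhere. With $b=\Delta\Phi-D\Phi\,\nabla U$, It\^o's formula and \eqref{eq:mom} give
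\begin{equation}\label{eq:Phi}
d\Phi(X_t)=\big(b(X_t)+O(\eps^2)\big)dt+\sqrt2\,D\Phi(X_t)\,dB_t ,
\end{equation}
where the error term is of order $\eps^2$ in every $L^p$.

We claim that $b=\beta+\tr\II$ on $\M$. Since $\Phi$ takes values in $\M$ near $\M$, we have $Qb=\tr\II$. Let $\mathcal L_\eps$ be the generator of \eqref{eq:sde}. For smooth $u,u'$, let $\eps\to0$ in
\[
\int(u'\circ\Phi)\,\mathcal L_\eps(u\circ\Phi)\,d\mu_\eps=-\int\nabla(u'\circ\Phi)\cdot\nabla(u\circ\Phi)\,d\mu_\eps .
\]
The limit is $\int u'(\Delta_\M u+Pb\cdot\nabla_\M u)\,d\mu_0=-\int\nabla_\M u'\cdot\nabla_\M u\,d\mu_0$, so $Pb=\beta$.

Thus $dZ=b(Z)dt+\sqrt2D\Phi(Z)dB$. The maps $b$ and $D\Phi$ are Lipschitz, and $X_t-\Phi(X_t)=O(\eps)$. Gronwall's inequality yields
\begin{equation}\label{eq:slow}
\|\Phi(X_t)-Z_t\|\le C_T(\eps^2+\eps\sqrt t),\qquad t\le T .
\end{equation}
This also proves the bound on $X_t-Z_t$.

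\emph{Step 2: the fast part.} Let $\Psi$ be smooth, compactly supported, and equal to $x-\Phi(x)$ near $\M$. With $x'=\Pi(x)$, we have on all of $\R^d$
\[
|\Psi(x)-(x-x')|+|D\Psi\,\nabla W(x)-H(x')\Psi(x)|\le Cr(x)^2,\qquad |D\Psi(x)-Q(x')|\le Cr(x).
\]
By \eqref{eq:Phi}, $\Pi(X_t)-y$ has $L^4$ norm at most $C\sqrt\delta$ for $t\le\delta$. Since $\eps\le\sqrt\delta$, It\^o's formula, H\"older's inequality and \eqref{eq:mom} give
\[
d\Psi(X_t)=-\eps^{-2}\big(H(y)\Psi(X_t)+O(\eps\sqrt\delta)\big)dt+\sqrt2\big(Q(y)+O(\sqrt\delta)\big)dB_t .
\]
Apply $Q(y)$ and use variation of constants, with $|e^{-tH/\eps^2}Q|\le Ce^{-ct/\eps^2}$. We obtain
\[
Q(y)\Psi(X_\delta)=F+O\big(\eps\sqrt\delta+\eps e^{-c\delta/\eps^2}\big).
\]
Because $X_\delta-\Pi(X_\delta)$ is normal at $\Pi(X_\delta)$, we also have $P(y)\Psi(X_\delta)=O(\eps\sqrt\delta)$. Finally, $X_\delta=\Phi(X_\delta)+\Psi(X_\delta)+O(\eps^2)$. With \eqref{eq:slow}, this shows that $X_\delta=Z_\delta+F+O(\eps\sqrt\delta+\eps e^{-c\delta/\eps^2})$.

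\emph{Step 3: the substeps.} Fix $y\in\M$, and write $\theta_l=Z_{lh}-z_l$ and $A_l=A_{lh,(l+1)h}$. By Lemma \ref{lem:sub},
\[
\theta_{l+1}-\theta_l-A_l(y)=\big[J(Z_{lh},w_l)-J(z_l,w_l)\big]+\big[A_l(Z_{lh})-A_l(y)\big]+O(h^{3/2}).
\]
Given the past, the first bracket has mean at most $Ch|\theta_l|$ in norm and second moment at most $Ch|\theta_l|^2$. The second bracket is a martingale difference of size $O(h\sqrt\delta)$. Since $kh^{3/2}=h\sqrt{k\delta}=\delta\sqrt h$, summation gives
\[
\Big\|\theta_j-\sum_{l<j}A_l(y)\Big\|^2\le Ch\sum_{l<j}\|\theta_l\|^2+C\delta^2h,\qquad j\le k .
\]
By \eqref{eq:area}, $\|\sum_{l<j}A_l(y)\|^2\le C\delta h$. The discrete Gronwall inequality then gives $\|\theta_j\|^2\le C\delta h$. Inserting this on the right, we find $\theta_k=A+O(\delta\sqrt h)$, which proves \eqref{eq:exp}. Also $\theta_k=O(\delta)$ and $Z_\delta=y+\sqrt2P(y)B_\delta+O(\delta)$, which proves \eqref{eq:first}.
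\end{proof}

\subsection{Lower bounds for the residual}

The next lemma shows that no noise data of size $k$ determines the areas in \eqref{eq:exp}.

\begin{lemma}[Unresolved areas]\label{lem:areas}
Let $\xi$ be noise data of size $k$, and let $\eps^2\le\tau\le\min(\delta,1)$. Put $s=\tau/\sqrt k$ and $y=\Pi(X_{\delta-\tau})$. There are a $\sigma$-field $\mcG$ for which $X_0,\xi,y$ are measurable, and a random vector $\mathsf q$, such that
\[
\|X_\delta-\mathsf q\|\le C(\eps+s\sqrt\tau),\qquad \mathrm{Cov}(\mathsf q\mid\mcG)\succeq c\,s^2K(y).
\]
Given $\mcG$, the vector $\mathsf q$ is a polynomial of degree at most two in a Gaussian vector.
\end{lemma}

\begin{proof}
Let $B'_t=B_{\delta-\tau+t}-B_{\delta-\tau}$ for $t\le\tau$. Let $\mcG$ be generated by $X_0$, the path $B_{[0,\delta-\tau]}$, the data $\xi$, and the $k$ grid increments of $B'$. By stationarity, Lemma \ref{lem:exp} applies on $[\delta-\tau,\delta]$. There $F=O(\eps)$, and the sum of the areas over the cells differs from the area over the whole interval by a function of the increments. Hence
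\[
X_\delta=X'+A_{\delta-\tau,\delta}(y)+O(\eps+s\sqrt\tau),\qquad X'\text{ being $\mcG$-measurable}.
\]
Take an integer $N\ge\max(\eps^{-2},16kd)$. Let $\zeta_1,\dots,\zeta_N$ be the increments of $B'$ on the mesh $\tau/N$, normalized to unit variance and written in the basis $(e_i,\nu_\alpha)$ at $y$. Let $E$ be the $N\times N$ matrix $E_{pq}=\mathrm{sgn}(q-p)$, and define
\[
\mathsf q=X'+\frac\tau N\sum_{i,\alpha}\Big(\sum_{p,q}E_{pq}\,\zeta^i_p\zeta^\alpha_q\Big)S_{\nu_\alpha}e_i .
\]
This omits only the areas inside the $N$ small cells, whose sum is $O(\tau/\sqrt N)=O(\eps)$. The first estimate follows.

Given $X_0$ and $B_{[0,\delta-\tau]}$, the remaining generators of $\mcG$ are $2kd$ continuous affine functionals of $B'$. Each is fixed once the earlier values are known. Conditioning a Gaussian law on one functional gives a Gaussian law and lowers the covariance by a term of rank at most one. So, given $\mcG$, the vector $\zeta$ is Gaussian with covariance $I-\Gamma$, where $\Gamma$ has rank at most $2kd$.

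For $w\in\R^d$, write $w\cdot(\mathsf q-X')=\zeta^\top\Theta\zeta$ with $\Theta$ symmetric. The $(i,\alpha)$ block of $\Theta$ is $\frac\tau{2N}(w\cdot S_{\nu_\alpha}e_i)E$. After $\zeta$ is centered, the linear and quadratic parts are uncorrelated. Therefore, in the Frobenius norm,
\[
\mathrm{Var}(w\cdot\mathsf q\mid\mcG)\ge2\big|(I-\Gamma)^{1/2}\Theta(I-\Gamma)^{1/2}\big|_F^2 .
\]
The matrix on the right differs from $\Theta$ by a matrix of rank at most $j_0=4kd$, and the same is then true of each block.

The matrix $E$ is skew-circulant. Its eigenvalues are $(1+\omega)/(1-\omega)$ with $\omega^N=-1$, so its singular values are $|\cot((2j-1)\pi/2N)|$, $1\le j\le N$. For $j\le N/2$, the $j$th largest is at least $\cot(j\pi/2N)\ge N/(2j)$. Summing over $j_0<j\le2j_0$, the Eckart--Young theorem shows that the squared distance from $E$ to the matrices of rank at most $j_0$ is at least $N^2/(16j_0)$. Adding the blocks gives
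\[
\mathrm{Var}(w\cdot\mathsf q\mid\mcG)\ge\frac{\tau^2}{32j_0}\sum_{i,\alpha}(w\cdot S_{\nu_\alpha}e_i)^2=\frac{s^2}{128d}\,w^\top K(y)w .\qedhere
\]
\end{proof}

For grid data we can also identify the constant. We consider sequences $(\eps,\delta,k)$ with
\begin{equation}\label{eq:regime}
\eps\to0,\qquad \frac h{\eps^2}\to\infty,\qquad \frac{\delta}{\eps\sqrt k}=\frac{\sqrt{\delta h}}\eps\to a\in[0,\infty).
\end{equation}
These conditions force $\delta\to0$. For $a>0$ they just say that $\delta\sim a\eps\sqrt k\to0$, and $k$ may be fixed or growing. Estimates in this regime are understood for small $\eps$, with constants that may depend on $a$.

\begin{theorem}[Smallest possible residual]\label{thm:res}
Let $\kappa=\eps\sqrt k/\min(\delta,1)$.
\begin{itemize}
\item[(a)] There is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, every predictor with noise data of size $k$ satisfies
\[
R_G\succeq c\,\min(\delta,1)^2k^{-1}I .
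\]
\item[(b)] For grid data, let $G_*=\E[X_\delta\mid X_0,\xi]$. Then $R_G\succeq R_{G_*}$ for every predictor. Under \eqref{eq:regime},
\[
\eps^{-2}R_{G_*}\to\bar H+a^2\bar K,
\]
and if $a>0$ then $\|G_*-\phi(X_0,\xi)\|\le C\eps\sqrt\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{lem:areas} with $\tau=\tau_0\min(\delta,1)$, where $\kappa\le\tau_0\le1$. Then $\tau\ge s=\tau_0\eps/\kappa\ge\eps$. Since $\eps\le\kappa$, Lemma \ref{lem:pos} and \eqref{eq:laplace} give $\E K(y)\succeq cI$ for small $\kappa$. As $G(X_0,\xi)$ is $\mcG$-measurable, every unit vector $w$ satisfies
\[
\|w\cdot\mcR\|\ge\big(\E\,\mathrm{Var}(w\cdot\mathsf q\mid\mcG)\big)^{1/2}-\|X_\delta-\mathsf q\|\ge s\big(c-C\sqrt{\tau_0}-C\kappa/\tau_0\big).
\]
Choose first $\tau_0$ and then $\kappa_0$ small.

(b) The inequality follows from the orthogonality of conditional expectation. By \eqref{eq:area}, $\E[A\mid X_0,\xi]=0$ and $\E[AA^\top]=\delta h\,\E K(y)$. By It\^o's isometry, $\eps^{-2}\E[FF^\top]=\E[(I-e^{-2\delta H(y)/\eps^2})H^+(y)]\to\bar H$. The symmetry $B\mapsto-B$ gives $\E[AF^\top]=0$. Conditioning $F$ on $(X_0,\xi)$ replaces its integrand by the cell averages, so
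\[
\big\|\E[F\mid X_0,\xi]\big\|^2\le\frac Ch\Big(\int_0^\infty e^{-ct/\eps^2}dt\Big)^2\le\frac{C\eps^4}h .
\]
Since $\eps e^{-c\delta/\eps^2}\le C\eps^2/\sqrt h$, Lemma \ref{lem:exp} gives
\[
\|G_*-\phi(X_0,\xi)\|+\|X_\delta-G_*-A-F\|\le C\big(\eps\sqrt\delta+\delta\sqrt h+\eps^2/\sqrt h\big).
\]
Under \eqref{eq:regime} the right side is $o(\eps)$, and it is at most $C\eps\sqrt\delta$ when $a>0$.
\end{proof}

\begin{remark}[Order reduction]
For $\delta\le1$, the order in (a) is attained by $\phi$, by Lemma \ref{lem:exp}. In the normalization of \cite{LLY21} the residual is $\|\mcR\|/\delta$, and their bound for a fixed system is $O(\delta^{1/2})$. Here, with $k=1$, it stays above a positive constant throughout $\eps/\kappa_0\le\delta\le1$, for every basis.
\end{remark}

\section{Error in the invariant measure}\label{sec:inv}

\subsection{The maximal time-step}

\begin{theorem}[Time-step barrier]\label{thm:barrier}
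For all $0<\eps\le1$, $\delta>0$, $k\ge1$ and all noise data of size $k$,
\[
\Err\ge1-C\Big(\frac{\eps\sqrt k}{\min(\delta,1)}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $\kappa$ is small. Theorem \ref{thm:res}(a) gives $\Sigma\succeq s^2I$ with $s=c\eps/\kappa$. Hence $\Law(Y_1)$ is a mixture of the laws $\N(z,s^2I)$.

Cover $\M$ by finitely many Lipschitz graphs over tangent planes. For small $\varrho$, the tube $\{r\le\varrho\}$ is then covered by a fixed number of sets, each of which meets all lines of some fixed direction in length at most $C\varrho$. Integrating along these lines gives
\begin{equation}\label{eq:tube}
\sup_z\ \N(z,s^2I)\{r\le\varrho\}\le C\varrho/s .
\end{equation}
Take $\varrho=\eps/\sqrt\kappa$, which is at most $\sqrt\kappa$. Then $\PP(r(Y_1)\le\varrho)\le C\sqrt\kappa$, whereas $\mu_\eps\{r>\varrho\}\le C\kappa$ by \eqref{eq:mom}.
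\end{proof}

\begin{remark}[Multi-step noise]
If $\delta\le1$ and the error is at most $1/2$, then $\delta\le C\eps\sqrt k$. The number of noise measurements per unit time is thus $kd/\delta\ge c\sqrt k/\eps$. Multi-step noise can lengthen the step, but it cannot lower this cost below order $\eps^{-1}$. Also, $W$ is comparable to $r^2$ near $\M$, so the tube in the proof can be replaced by a sublevel set of $W$. The error is therefore already visible in the distribution of the stiff energy $\eps^{-2}W$.
\end{remark}

\begin{remark}[IS-EM and IS-SSBE]\label{rem:EM}
These two schemes of \cite{LLY21} have predictors of the form $G_0(X_0)+G_1B_\delta$ with a constant matrix $G_1$. Every predictor of this form fails much earlier. Let $\eps^2\ll\delta\ll1$. By Lemma \ref{lem:exp}, $X_\delta=y+\sqrt2P(y)B_\delta+O(\eps+\delta)$, so for a unit vector $w$,
\[
\|w\cdot\mcR\|\ge\sqrt\delta\,\big\|\sqrt2P(y)w-G_1^\top w\big\|-C(\eps+\delta).
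\]
The proof of Lemma \ref{lem:pos} shows that $P(\cdot)w$ is not constant. Hence $R_G\succeq c\delta I$, and by \eqref{eq:tube} the error tends to one.
\end{remark}

\subsection{The optimal time-step}

We now determine what happens at the scale $\eps\sqrt k$. Define
\begin{equation}\label{eq:E}
\Lambda(a)=\D(\bar H+a^2\bar K),\qquad
\mcE(a)=\int_\M\TV\Big(\N\big(0,H^+(y)\big),\ \N\big(0,Q(y)\Lambda(a)Q(y)\big)\Big)\,\mu_0(dy).
\end{equation}
Both Gaussians are nondegenerate on the normal space, so $\mcE(a)<1$. The function $\mcE$ is determined by $U$ and $W$ and needs no simulation. Its minimizer, when positive, gives an a priori estimate $\delta=a\eps\sqrt k$ of the optimal step of IS-PR at this scale.

\begin{theorem}[Limiting error of IS-PR]\label{thm:limit}
Assume \eqref{eq:regime} with $a>0$. For small $\eps$, IS-PR is geometrically ergodic with a unique invariant measure $\pi$, and
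\[
\eps^{-2}R_G\to\bar H+a^2\bar K,\qquad \TV(\pi,\mu_\eps)\to\mcE(a).
\]
If $Y_0\sim\pi$, then for every $T$ we have $\max_{n\delta\le T}\big|\E[Y_nY_0^\top]-\E[X_{n\delta}X_0^\top]\big|\to0$.
\end{theorem}

By Theorem \ref{thm:res}(b), the residual of IS-PR is asymptotically the smallest possible for grid data. The proof uses two classical facts about the semigroup $\mcP_t$ of $Z$, which is a smooth elliptic diffusion on a compact connected manifold. First, the derivative formulas of \cite{EL94} and exponential mixing give
\begin{equation}\label{eq:smooth}
|\mcP_t\psi-\mu_0(\psi)|_{C^j}\le Ct^{-j/2}e^{-ct}\sup|\psi|,\qquad j=0,1,2 .
\end{equation}
Second, as $t\to0$ the transition density is $(4\pi t)^{-m/2}\big(e^{-|y-z|^2/4t}+o(1)\big)$, uniformly for $|y-z|/\sqrt t$ bounded \cite[Chapter 2]{BGV92}.

\begin{proof}
\emph{Step 1: coefficients and ergodicity.} Write $G^i-\phi^i=p_i\phi^i+q_i(x^i-\phi^i)$. Evaluated at $(X_0,\xi)$, this is an orthogonal projection of $G_*^i-\phi^i$, so it is $O(\eps\sqrt\delta)$ by Theorem \ref{thm:res}(b). In particular $\eps^{-2}R_G$ has the stated limit, and $\eps^{-2}\Sigma\to\Lambda(a)\succ0$.

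By \eqref{eq:first} and $\eps=o(\sqrt\delta)$, the Gram matrix of $\phi^i$ and $(X_0^i-\phi^i)/\sqrt\delta$ converges to $\mathrm{diag}(\int(y^i)^2d\mu_0,\,2\bar P_{ii})$. This matrix is invertible. Hence $|p_i|\le C\eps\sqrt\delta$ and $|q_i|\le C\eps$, so that
\begin{equation}\label{eq:Gphi}
|G(x,\xi)-\phi(x,\xi)|\le C\eps\big(\sqrt\delta+|x-\phi(x,\xi)|\big)\qquad\text{for all }x,\xi .
\end{equation}
Since $\phi$ is bounded, $\E[|Y_1|^2\mid Y_0=x]\le\frac12|x|^2+C$ for small $\eps$, and the transition density is bounded below on compact sets. Harris' theorem \cite{HM11} gives geometric ergodicity and a unique invariant measure $\pi$.

From now on let $Y_0\sim\pi$ and $\phi_n=\phi(Y_n,\xi_n)$. The drift inequality gives $\|Y_n\|\le C$. By \eqref{eq:Gphi}, $Y_{n+1}-\phi_n=O(\eps)$, and so $r(Y_n)=O(\eps)$ by stationarity. Then $Y_n-\phi_n=O(\sqrt\delta)$ by \eqref{eq:first}. A second use of \eqref{eq:Gphi} gives
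\begin{equation}\label{eq:kick}
G(Y_n,\xi_n)-\phi_n=O(\eps\sqrt\delta).
\end{equation}

\emph{Step 2: the law along $\M$.} We claim that, uniformly over $N\ge1$ and Borel functions $|\omega|,|\psi|\le1$,
\begin{equation}\label{eq:claim}
\E\Big[\omega(Y_0)\big(\psi(\phi_{N-1})-\mcP_{N\delta}\psi(\Pi(Y_0))\big)\Big]\to0 .
\end{equation}
The path from $\Pi(Y_0)$ to $\phi_{N-1}$ consists of $Nk$ substeps $\chi_h$ and $N-1$ jumps $\phi_n\mapsto\Pi(Y_{n+1})$. We telescope the values of $\mcP_{jh}\psi-\mu_0(\psi)$ along this path, where $j$ is the number of substeps still to come. We use the Taylor bound
\begin{equation}\label{eq:taylor}
|u(\Pi(z+v))-u(z)-\nabla_\M u(z)\cdot v|\le C|u|_{C^2}|v|^2,\qquad z\in\M,\ v\in\R^d .
\end{equation}

For a substep from $y$, take $z=\chi_h(y,B_h)$ and $v=Z_h-z=A_{0,h}(y)+O(h^{3/2})$. By \eqref{eq:area},
\[
|\E u(\chi_h(y,B_h))-\mcP_hu(y)|\le C\big(h^{3/2}|u|_{C^1}+h^2|u|_{C^2}\big).
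\]
By \eqref{eq:smooth} at the times $jh$, $j\ge1$, all substeps but the last contribute at most $C(\sqrt h+h|\log h|)$ in total.

For a jump, take $z=\phi_n$ and $v=Y_{n+1}-\phi_n$. The vector $\eta_n$ is centered and independent of $(Y_0,\phi_n)$. By \eqref{eq:kick} and \eqref{eq:taylor}, the jump contributes at most $C(\eps\sqrt\delta\,|u|_{C^1}+\eps^2|u|_{C^2})$. Here \eqref{eq:smooth} is used at the times $\delta,2\delta,\dots$, so the total is at most $C(\eps/\sqrt\delta+\eps^2\delta^{-1}|\log\delta|)$. This tends to zero because $\delta\ge c\eps$.

For the last substep, it suffices that the laws of $\chi_h(y,B_h)$ and $Z_h$ be close in total variation, uniformly in $y$. In the local chart $z\mapsto P(y)(z-y)/\sqrt{2h}$, both converge in total variation to the standard Gaussian on $T_y\M$. For $Z_h$ this follows from the density asymptotics and Scheff\'e's lemma. For $\chi_h$ it follows by a change of variables, since the map
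\[
\zeta\mapsto P(y)\big(\chi_h(y,\sqrt h\zeta)-y\big)/\sqrt{2h}+Q(y)\zeta
\]
converges to the identity in $C^1$ on compact sets, uniformly in $y$. This proves \eqref{eq:claim}. Taking $\omega=1$ and $N\to\infty$, we conclude by stationarity that $\TV(\Law(\phi_0),\mu_0)\to0$.

\emph{Step 3: the law across $\M$.} Write $\Lambda=\Lambda(a)$. We have $\pi=\Law(G(Y_0,\xi_0))*\N(0,\Sigma)$. Translating $\N(0,\Sigma)$ by $v$ changes it by at most $C|v|/\eps$ in total variation. By \eqref{eq:kick}, Step 2 and $\eps^{-2}\Sigma\to\Lambda$,
\[
\TV\big(\pi,\ \mu_0*\N(0,\eps^2\Lambda)\big)\to0 .
\]
Let $\gamma$ be the density of $\N(0,\Lambda)$. In the coordinates $x=y+\eps v$, the second measure has density
\[
(1+o(1))\,\eps^{-m}\int_\M\gamma\Big(v+\frac{y-z}\eps\Big)\rho_0(z)\,dz\ \longrightarrow\ \rho_0(y)\int_{T_y\M}\gamma(v+u)\,du .
\]
The limit is the density of $\mu_0(dy)\,\N(0,Q\Lambda Q)(dv)$. Scheff\'e's lemma and \eqref{eq:laplace} now give $\TV(\pi,\mu_\eps)\to\mcE(a)$. They also give $\Law(\Pi(Y_0))\to\mu_0$ in total variation.

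\emph{Step 4: correlations.} Apply \eqref{eq:claim} to the coordinate functions of $\Pi(Y_0)$ and $\phi_{n-1}$, which are bounded. Since $Y_0=\Pi(Y_0)+O(\eps)$ and $Y_n=\phi_{n-1}+O(\eps)$, we get $\E[Y_nY_0^\top]=\E_{Z_0\sim\mu_0}[Z_{n\delta}Z_0^\top]+o(1)$, uniformly in $n$. By Lemma \ref{lem:exp} and \eqref{eq:laplace}, the same holds for $\E[X_{n\delta}X_0^\top]$ when $n\delta\le T$.
\end{proof}

\begin{corollary}[A medium-large step is optimal]\label{cor:U}
Suppose that $H=\lambda Q$ on $\M$ for a constant $\lambda>0$. Then $\mcE$ attains its minimum over $[0,\infty)$ at a positive $a$, and this minimum is strictly less than $\mcE(0)$.
\end{corollary}
\begin{proof}
The function $\mcE$ is continuous, and it tends to one as $a\to\infty$ because $\bar K\succ0$. Here $\bar H=(I-\bar P)/\lambda$, so Lemma \ref{lem:pos} gives $\Lambda(0)\prec\Lambda(a)\prec I/\lambda$ for small $a>0$. For such $a$, the distance in \eqref{eq:E} is attained on the bounded centered ellipsoid where $\N(0,Q\Lambda(a)Q)$ has the larger density. Choose $\theta<1$ with $\Lambda(0)\preceq\theta\Lambda(a)$. Replacing $\Lambda(a)$ by $\theta\Lambda(a)$ strictly increases the mass of this ellipsoid. Replacing $\theta\Lambda(a)$ by $\Lambda(0)$ does not decrease it, by Anderson's inequality \cite{And55}. Hence $\mcE(0)>\mcE(a)$.
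\end{proof}

The matrix $\Lambda(a)$ also gives a necessary condition for accuracy that applies to every basis.

\begin{proposition}[Excess variance cannot be removed]\label{prop:nec}
Assume \eqref{eq:regime} with $a\ge0$ and grid data. If $\nu^\top\Lambda(a)\nu>\nu^\top H^+(y_0)\nu$ for some $y_0\in\M$ and some normal vector $\nu$ at $y_0$, then $\liminf\Err>0$.
\end{proposition}
\begin{proof}
Write $\Lambda=\Lambda(a)$. By Theorem \ref{thm:res}(b), every law of $Y_1$ is a mixture of translates of $\N(0,\D(R_{G_*}))$. It is therefore within $o(1)$, uniformly in total variation, of a mixture of the laws $\N(z,\eps^2\Lambda)$.

Let $g=\nu\cdot\Psi$, with $\Psi$ as in the proof of Lemma \ref{lem:exp}. On $\M$ we have $g=0$ and $\nabla g=Q\nu$. For a smooth bump function $0\le\varphi\le1$ with $\varphi(y_0)=1$, put
\[
\psi_\eps=\varphi\,\big[\cos(g/\eps)-\exp(-\tfrac12\nabla g^\top\Lambda\nabla g)\big].
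\]
Expanding $g$ at $z$ gives, uniformly in $z$,
\[
\int\psi_\eps\,d\N(z,\eps^2\Lambda)=\varphi(z)\,e^{-\frac12\nabla g(z)^\top\Lambda\nabla g(z)}\big[\cos(g(z)/\eps)-1\big]+O(\eps)\le C\eps .
\]
On the other hand, \eqref{eq:laplace} gives
\[
\int\psi_\eps\,d\mu_\eps\to\int_\M\varphi\,\big[e^{-\frac12\nu^\top H^+\nu}-e^{-\frac12\nu^\top Q\Lambda Q\nu}\big]\,d\mu_0,
\]
which is positive when the support of $\varphi$ is small. Since $|\psi_\eps|\le2$, the claim follows.
\end{proof}

\section{Examples}\label{sec:ex}

We consider two polynomial potentials, both with $U=0$ and a non-globally Lipschitz drift. In the first, inference gains the full factor $\eps^{-1}$ over the explicit step, and we find the sharp constant. In the second, it gains nothing in order.

\subsection{Radial double-well potential}

Let $d\ge2$ and $W(x)=\frac18(|x|^2-1)^2$. This is the potential of the first example of \cite{LLY21}, with $|x|$ in place of $x$. Here $\M$ is the unit sphere, $\mu_0$ is uniform, $H=Q$ and $K=P$. The map $\chi_h(y,w)$ is the normalization of $y+\sqrt2w-(y\cdot w)y/\sqrt2$. We obtain
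\[
\Lambda(a)=v(a)I,\qquad v(a)=\frac{1+(d-1)a^2}d,\qquad \mcE(a)=\TV\big(\N(0,1),\N(0,v(a))\big).
\]
Thus $\mcE$ decreases on $[0,1]$, vanishes at $a=1$, and then increases to one. For $d=2$, we have $\mcE(0)\approx0.17$ and $\mcE(2)\approx0.22$.

\begin{theorem}[The optimal step is the maximal step]\label{thm:sphere}
For the radial double-well with grid data, assume \eqref{eq:regime} with $a>0$. The error of IS-PR in the invariant measure tends to zero if and only if $a=1$. If $a\ge1$, then $\Err\to\mcE(a)$, so no predictor has a smaller limiting error than IS-PR.
\end{theorem}
\begin{proof}
Theorem \ref{thm:limit} gives the first claim and $\limsup\Err\le\mcE(a)$. For the lower bound, let $v=v(a)\ge1$. As in Proposition \ref{prop:nec}, it suffices to consider mixtures of the laws $\N(z,\eps^2vI)$. Fix $t>0$, let $\mcT=\{r\le t\eps\}$, and let $\eta\sim\N(0,I)$. For $|z|\le1/2$, the mass of $\mcT$ tends to zero uniformly. For $|z|>1/2$,
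\[
\Big|\,|z+\eps\sqrt v\,\eta|-|z|-\eps\sqrt v\,\eta\cdot z/|z|\,\Big|\le C\eps^2|\eta|^2 .
\]
Among intervals of a given length, the centered one has the largest Gaussian mass. Hence every mixture gives $\mcT$ mass at most $\PP(\sqrt v|\eta^1|\le t)+o(1)$, while $\mu_\eps(\mcT)\to\PP(|\eta^1|\le t)$. The supremum over $t$ of the difference is $\mcE(a)$.
\end{proof}

For this example we can also treat two other models of the residual. Using its exact non-Gaussian law does not move the barrier. A state-dependent covariance can move it at most to $\sqrt{k\eps}$.

\begin{proposition}[Other residual models]\label{prop:other}
Consider the radial double-well, with any noise data of size $k$ and any predictors.
\begin{itemize}
\item[(a)] In \eqref{eq:scheme}, replace $\Sigma^{1/2}\eta_n$ by independent copies of $\mcR$. If $\eps\sqrt k/\min(\delta,1)\to0$ and $\mcR\to0$ in probability, then $\TV(\Law(Y_1),\mu_\eps)\to1$, uniformly in the law of $Y_0$.
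\item[(b)] In \eqref{eq:scheme}, replace $\Sigma$ by $\Sigma(Y_n,\xi_n)$, where $\Sigma(X_0,\xi)=\D(\E[\mcR\mcR^\top\mid X_0,\xi])$. If $\sqrt{k\eps}/\min(\delta,1)\to0$, then any invariant measures $\pi$ satisfy $\liminf\TV(\pi,\mu_\eps)\ge1/2$.
\end{itemize}
\end{proposition}

The condition $\mcR\to0$ in (a) excludes predictors such as $G=0$, which ignores the dynamics and resamples $\mu_\eps$.

\begin{proof}
Let $\mcT=\{x:\,||x|^2-1|\le\varrho\}$. Then $\mu_\eps(\mcT)\to1$ whenever $\eps\ll\varrho\le1$.

(a) Apply Lemma \ref{lem:areas} with $\tau=\sqrt\kappa\min(\delta,1)$. Then $\tau\to0$, $s=\eps/\sqrt\kappa\gg\eps$, and $\|X_\delta-\mathsf q\|=o(s)$. Take $\varrho=\sqrt{\eps s}$. It suffices to show that $\PP(z+\mcR\in\mcT)\to0$ uniformly in $z$. Since $\mcR\to0$, we may assume $1/2\le|z|\le2$.

The vector $w=G(X_0,\xi)-z$ is $\mcG$-measurable, and $z+\mcR=X_\delta-w$. If both $X_\delta$ and $X_\delta-w$ lie in $\mcT$, then $|w\cdot X_\delta-|w|^2/2|\le\varrho$. Also $w-(y-z)=X_\delta-y-\mcR\to0$ in probability. Hence, for each fixed $t>0$,
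\[
\PP(z+\mcR\in\mcT)\le\PP\big(|w\cdot\mathsf q-|w|^2/2|\le t^2s\big)+o(1).
\]
Given $\mcG$, the standard deviation of $w\cdot\mathsf q$ is at least $cs|P(y)w|$. The Carbery--Wright inequality \cite[Theorem 8]{CW01} states that a nonzero Gaussian polynomial $p$ of degree at most two satisfies $\PP(|p|\le\theta\|p\|)\le C\sqrt\theta$, with $C$ independent of the dimension. Since $P(y)y=0$, the right side is at most
\[
C\sqrt t+\PP(|P(y)z|\le2t)+o(1).
\]
As $y$ is uniform on the sphere and $|z|\ge1/2$, letting $t\to0$ proves (a).

(b) Let $\theta=\sqrt{k\eps}/\min(\delta,1)$, and apply Lemma \ref{lem:areas} with $\tau=\sqrt\theta\min(\delta,1)$. Then $\tau\to0$, $s^2=\eps/\theta\gg\eps$, and $\|X_\delta-\mathsf q\|=o(s)$. Since $\tr K=d-1$, the conditional triangle inequality gives
\[
\big(\tr\Sigma(X_0,\xi)\big)^{1/2}\ge cs-\E\big[|X_\delta-\mathsf q|^2\mid X_0,\xi\big]^{1/2}.
\]
So with probability tending to one, $\Sigma(X_0,\xi)$ has an eigenvalue at least $cs^2$. Take $\varrho=s\sqrt\eps$, so that $\eps\ll\varrho\ll s^2$. Every line meets $\mcT$ in length at most $2\sqrt{2\varrho}$. Integrating along the eigenvector, we find that if $Y_0\sim\mu_\eps$, then $\PP(Y_1\in\mcT)\le C\sqrt\varrho/s+o(1)\to0$. Hence $\TV(\Law(Y_1),\mu_\eps)\to1$. A Markov kernel does not increase total variation, so this distance is at most $2\,\TV(\pi,\mu_\eps)$.
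\end{proof}

\subsection{A 2D system with variable stiffness}

Let $d=2$ and $W(x)=\frac18(1+\lambda x_1^2)(|x|^2-1)^2$. The slow manifold is the unit circle, and $H=(1+\lambda y_1^2)Q$.

\begin{corollary}[No gain in order]\label{cor:nogain}
Fix $\lambda$ sufficiently large. For grid data and any sequence with $\delta\le1$ and $h/\eps^2\to\infty$, we have $\liminf\Err>0$.
\end{corollary}
\begin{proof}
By symmetry $\bar H$ is diagonal. Restricting the numerator to the arcs $|y_1|\le\lambda^{-1/2}$, we get for $\lambda\ge2$
\[
\bar H_{22}=\frac{\int y_2^2(1+\lambda y_1^2)^{-3/2}\,dy}{\int(1+\lambda y_1^2)^{-1/2}\,dy}\ge c_0\lambda^{-1/2},
\]
with an absolute constant $c_0>0$. Take $y_0=\nu=(1,1)/\sqrt2$. For large $\lambda$ and every $a\ge0$,
\[
\nu^\top\Lambda(a)\nu\ge\tfrac12\bar H_{22}>(1+\lambda/2)^{-1}=\nu^\top H^+(y_0)\nu .
\]
Suppose that $\Err\to0$ along a subsequence. We may assume that $\delta/(\eps\sqrt k)\to a\in[0,\infty]$. If $a<\infty$, this contradicts Proposition \ref{prop:nec}. If $a=\infty$, it contradicts Theorem \ref{thm:barrier}.
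\end{proof}

\section{Conclusions and outlook}\label{sec:end}

For the stiff gradient systems of Assumption \ref{ass}, an inferred scheme with a constant Gaussian residual loses the invariant measure in total variation once $\min(\delta,1)\gg\eps\sqrt k$. This holds for all basis functions and all linear noise data of size $k$. At the critical scale, two basis functions give the smallest residual that grid data allow, and their error is the explicit function \eqref{eq:E}. For the radial double-well with a single increment, predictors of the form of IS-EM and IS-SSBE fail throughout $\eps^2\ll\delta\ll1$. IS-PR is asymptotically exact at $\delta=\eps$, and no predictor is at any fixed larger multiple of $\eps$.

Three questions remain. (1) State-dependent residuals. We have not shown that the scale $\sqrt{k\eps}$ in Proposition \ref{prop:other}(b) is attained. Our total variation bounds also do not cover schemes whose added noise is tuned by a criterion other than the residual. (2) Other systems. The numerical examples of \cite{LLY21} lie outside Assumption \ref{ass}, and the errors reported there are for coordinate marginals. Theorem \ref{thm:limit} establishes one mechanism for a medium-large optimal step, and we do not claim that it is the one at work in those tests. (3) Finite data. It would be useful to know how many trajectories are needed, as $\eps\to0$, for the fitted scheme to have the error $\mcE(a)$.

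\end{document}
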